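# Beating the Spectral Bound for Linear Embeddings Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near isometric orthogonal embedding projects a dataset from $d$ to $k$ dimensions while keeping the largest distortion over its $n$ pairs small. On well conditioned data, Lagrange duality shows that the optimal distortion is at least about $1-k/d$, and every projection has distortion at most $1$. We determine the time needed to improve on these two bounds. For every fixed ratio $k/d\le 1/2$ and every $\eta>0$, distinguishing optimal distortion at most $1-k/d+\eta$ from optimal distortion at least $1-\eta$ takes time $n^{\Omega(\log n)}$ under Gap-ETH, even when the condition number is at most $1+\eta$. Under ETH alone, the same time bound holds for a smaller constant gap. We also give an algorithm with any fixed additive error that runs in time $n^{O(\log n)}$ on every dataset. Thus both the gap and the exponent of our lower bound are optimal. In terms of the target dimension, the optimal dependence is $2^{\Theta(k^2)}$.

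**Keywords:** Near isometric embeddings · Dimensionality reduction · Hardness of approximation · Exponential Time Hypothesis

## 1 Introduction

Many uses of dimensionality reduction require that no pairwise distance shrink by much. Given distinct points $u_1,\dots,u_r\in\mathbb R^d$ and a dimension $k$, we seek an orthogonal projection $P$ of rank $k$ such that
$$1-\epsilon\le\frac{\|P(u_i-u_j)\|^2}{\|u_i-u_j\|^2}\qquad\text{for all } i<j,$$
with the *distortion* $\epsilon$ as small as possible. We write $p^*$ for the optimal distortion. The $n=\binom r2$ normalized differences are called *secants*. Let $X$ be the matrix with the secants as rows, let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, and let $\kappa$ be the ratio of the largest to the smallest nonzero one.

Grant, Hegde and Indyk [11] obtained an $O(k)$ approximation by semidefinite programming. The number $\sqrt{p^*}$ is an outer radius of the symmetrized set of secants, so the algorithm of Varadarajan et al. [22] gives an $O(\log n)$ approximation. Approximation schemes are known for fixed $k$ [13, 18].

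Sheth, Garg and Dasgupta [20] solve the Lagrangian dual, which amounts to a reweighted principal component analysis. They state the approximation ratio $(1-\sigma_1^2/n)^{-1}$. For $\kappa=1$ and rank at least two, this is at most $2$ and tends to $1$ as the rank grows. Their work suggests that good conditioning makes the problem easy. We ask how strong a guarantee of this kind can be. Our contributions are as follows.

1. In Section 2.1, we show that the stated ratio needs a correction for $k>1$. A valid ratio is $(1-\sum_{j\le k}\sigma_j^2/n)^{-1}$, and every projection achieves it. For full rank data with $\kappa=1$, it equals $d/(d-k)$.
2. In Sections 2.2–2.5, we prove that this ratio cannot be improved by any constant in time $n^{o(\log n)}$ under Gap-ETH. This holds for every fixed $k/d\le1/2$, with $\kappa$ arbitrarily close to $1$. In particular, the factor $2$ is optimal at $k=d/2$. For $k/d>1/2$, we rule out every factor below $2$.
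3. The same construction shows, under ETH and without a PCP theorem, that some constant error already requires time $n^{\Omega(\log n)}$.
4. In Section 3, we achieve any fixed additive error in time $2^{O(\min\{k,\log n\}^2)}\,\mathrm{poly}(n,d)$, which matches the lower bounds.

The closest earlier lower bounds concern relative error for vectors of arbitrary lengths. Outer radii are NP-hard to approximate within any constant [2], and quasi-NP-hard within a power of $\log n$ [22]. Variants that sum powers of distances are treated in [3, 5, 12, 21]. To our knowledge, neither hardness for a constant additive error in distortion nor a $2^{\Omega(k^2)}$ bound for a constant factor was known. By our algorithm, no NP-hardness proof can give the former unless NP has randomized quasi-polynomial algorithms. We therefore use reductions of size $2^{O(\sqrt N)}$, following the birthday repetition approach of [1, 17].

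## 2 Hardness for Linear Embeddings

Let $x_1,\dots,x_n$ be the secants, and let $P_F$ denote the orthogonal projection onto a subspace $F$. It is convenient to describe an embedding by its kernel:
$$p^*=\min_{\dim F=d-k}\ \max_{i\in[n]}\|P_Fx_i\|^2.\tag{Primal}$$

We use the following forms of two standard hypotheses.

- **ETH** implies that, for some $c>0$, 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{cN})$ [15].
- **Gap-ETH** [7, 17] implies the following for some constants $c,\gamma_0,\Delta>0$. Consider 3-CNF formulas on $N$ variables in which each variable occurs in at most $\Delta$ clauses. No $O(2^{cN})$ time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0N$ clauses. The bound on occurrences comes from the linear size reduction of [19].

We assume both against randomized algorithms. Our reductions are deterministic, so the deterministic hypotheses give the same bounds for deterministic algorithms.

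### 2.1 The Spectral Guarantee

For a probability vector $\lambda$, put $M(\lambda)=\sum_i\lambda_ix_ix_i^\top$. The dual problem of [20] is
$$\widehat{d^*}=\max_\lambda\ \bigl(1-\text{sum of the $k$ largest eigenvalues of }M(\lambda)\bigr).\tag{Dual}$$
The algorithm analyzed there returns the top $k$ eigenvectors of $M(\lambda)$ at an optimal $\lambda$.

**Lemma 1.** *Let $s_k=\sum_{j\le k}\sigma_j^2/n$.*

*(A) We have $1-s_k\le\widehat{d^*}\le p^*$. Hence, if $s_k<1$, every rank $k$ projection is a $(1-s_k)^{-1}$ approximation. If $X$ has rank $d$, then $s_k\le\kappa^2k/d$.*

*(B) The algorithm can exceed the ratio $(1-\sigma_1^2/n)^{-1}$ stated in [20, Theorem 1].*

*Proof.* **Part (A):** Uniform weights give the first inequality. For the second, a rank $k$ projection $P$ has distortion at least $1-\operatorname{Tr}(PM(\lambda))$, and this trace is at most the sum of the top $k$ eigenvalues. The ratio follows because distortion never exceeds $1$. Finally, $n=\sum_j\sigma_j^2\ge d\sigma_1^2/\kappa^2$ when the rank is $d$.

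**Part (B):** Take the points $\pm e_1,\dots,\pm e_8$ and $k=4$. By symmetry $X^\top X/n=I/8$, so the stated ratio is $8/7$. Uniform weights are optimal, since the top four eigenvalues of any $M(\lambda)$ sum to at least $1/2$. The algorithm may therefore return $e_1,\dots,e_4$, with distortion $1$.

Now let $H$ be an orthogonal $4\times4$ matrix with entries $\pm1/2$. The projection onto $\{(b,Hb):b\in\mathbb R^4\}$ has diagonal entries $1/2$, and its other entries have absolute value at most $1/4$. Every secant is $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$. Hence $p^*\le3/4$, and the ratio is at least $4/3$. ∎

The proof in [20] takes the squared entries of a matrix with $d$ orthonormal columns to sum to $1$, whereas they sum to $d$. Since our example uses a tie between eigenvalues, one might hope to restore the guarantee by a better algorithm. Theorem 1 below rules this out.

### 2.2 A Dense Constraint Problem

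A *complete CSP* has variables $1,\dots,m$, a nonempty set of labels for each variable, and a compatibility relation between the labels of every two distinct variables. Its *value* is the largest fraction of pairs that one labeling makes compatible.

Lower bounds for such problems appear in [1, 8, 17], and tight exponents for related problems appear in [16]. We need $O(\sqrt N)$ variables and $O(\sqrt N)$ bits per label at the same time, so we include a proof. It combines fingerprinting by a code with dependent random choice [9].

**Lemma 2.** *Fix $\zeta>0$. There are $2^{O(\sqrt N)}$ time reductions to complete CSPs with $m=\Theta(\sqrt N)$ variables and $2^{O(m)}$ labels that have the following properties.*

*(A) A Gap-ETH formula is mapped to value $1$ if it is satisfiable, and to value less than $\zeta$ if every assignment violates at least $\gamma_0N$ clauses.*

*(B) An $N$-vertex graph is mapped to value $1$ if and only if it is 3-colorable.*

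*Proof.* **Part (A):** Choose a perfect square $m=O(\sqrt N)$ with $m\ge3\Delta\lceil\sqrt N\rceil$. Split the Boolean variables into $m$ *blocks*, possibly empty, of size at most $\lceil\sqrt N\rceil$. A clause shares a block with fewer than $m$ other clauses. Greedy coloring therefore splits the clauses into $m$ *groups* so that no two clauses of a group touch the same block. In particular, each group has at most $m$ clauses.

In the negative case, every assignment violates at least $2\gamma m^2$ clauses, for a constant $\gamma>0$. It therefore violates at least $\gamma m$ clauses in each of at least $\gamma m$ groups. Call these groups *bad* for the assignment.

Put $\xi=\zeta^2/16$. We use two standard objects.

- The first is a $t$-regular multigraph on $[m]$, with $t$ constant and neighborhoods $\Gamma(v)$. For each set of at least $\gamma m$ vertices, fewer than $\xi m$ vertices have no neighbor in that set. By the expander mixing lemma, a constant power of the expander of [10] has this property.
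- The second is a code $\mathrm{Enc}:\{0,1\}^m\to[Q]^m$, with $Q$ constant, in which distinct words agree in at most $2\xi m/t^2$ positions. The greedy Gilbert–Varshamov construction finds it in time $2^{O(m)}$. Assignments to blocks are padded with zeros before encoding.

A label of $v\in[m]$ consists of:

1. for each $i\in\Gamma(v)$, an assignment $y_{v,i}$ to the variables of group $i$ that satisfies its clauses;
2. for each $j\in\Gamma(v)$, an assignment $z_{v,j}$ to block $j$;
3. for each $j\in[m]$, a symbol $s_{v,j}\in[Q]$.

A label has $O(m)$ bits. For $v\ne w$, write $v\to w$ if two conditions hold for every $j\in\Gamma(w)$: the symbol $s_{v,j}$ equals $\mathrm{Enc}(z_{w,j})_v$, and $z_{w,j}$ agrees with every $y_{v,i}$ on their common variables. Two labels are compatible if $v\to w$ and $w\to v$. A satisfying assignment induces a labeling of value $1$.

In the negative case, suppose that a labeling has value at least $\zeta$. It has at least $\zeta m^2/2$ arrows. Let $D(w)$ be the indegree of $w$. For uniformly random $v$,
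$$\mathbb E_v\sum_{w:\,v\to w}D(w)=\frac1m\sum_wD(w)^2\ge4\xi m^2.$$

Call an ordered pair $(w,w')$ a *conflict* if $z_{w,j}\ne z_{w',j}$ for some $j\in\Gamma(w)\cap\Gamma(w')$. There are at most $t^2m$ conflicts. By the distance of the code, $v$ points to both members of a given conflict with probability at most $2\xi/t^2$.

From the out-neighborhood of $v$, delete the first member of every conflict contained in it. This deletes at most $2\xi m$ vertices in expectation, each with indegree at most $m$. Hence some conflict-free set $T$ receives at least $2\xi m^2$ arrows.

The assignments $z_{w,j}$ with $w\in T$ extend to a single assignment $z$. Fewer than $\xi m$ vertices $v$ have no bad group for $z$ in $\Gamma(v)$. For every other $v$, some $y_{v,i}$ differs from $z$ on at least $\gamma m$ clauses of one group, and hence in at least $\gamma m$ blocks. An arrow $v\to w$ with $w\in T$ requires $\Gamma(w)$ to avoid these blocks, so $v$ sends fewer than $\xi m$ arrows into $T$. Thus $T$ receives fewer than $2\xi m^2$ arrows, a contradiction.

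**Part (B):** Split the vertices into $m=\lceil\sqrt N\rceil$ parts of size at most $m$. A label is a 3-coloring of a part. Two labels are compatible if together they properly color the union of their parts. ∎

### 2.3 Encoding Labelings as Subspaces

Fix a rational $\theta\in(0,1)$ and put $p=1-\theta$. Let $\delta\le\min\{\theta,p\}/100$ be the reciprocal of an integer, and set
$$q=\frac4{\delta^2},\qquad\tau=\frac{\delta}{2q},\qquad\mu=\frac{\delta^2\tau^2}2,\qquad\zeta=\frac{\mu^2}{q^2}.$$
Take a CSP from Lemma 2, with $m$ sufficiently large. Asymptotic constants may depend on the parameters above, except that the constant in $O(\delta)$ is always absolute.

Let $h=\Theta(m)$ be a power of $4$, with $h/m$ sufficiently large and at least $2q^2/\delta^2$. To each label of each variable we assign an orthonormal basis of $\mathbb R^h$, whose members are called *codewords*. We require
$$|\langle c,c'\rangle|\le\mu\quad\text{whenever $c,c'$ belong to different bases.}\tag{1}$$

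Each basis consists of the rows of a normalized Hadamard matrix whose columns have been multiplied by signs. With random signs, a given new row violates (1) against a given earlier codeword with probability at most $2e^{-\mu^2h/2}$ [14]. There are only $h^2\,2^{O(m)}$ such pairs, where the constant in the exponent does not depend on $h/m$. Suitable signs therefore exist, and exhaustive search finds the bases one after another in time $2^{O(m)}$.

For $S\subseteq[m]$ with $1\le|S|\le q$, let $C_S$ be the set of sums $\sum_{j\in S}c_j$ in which $c_j$ is a codeword of variable $j$ and the labels are pairwise compatible. By (1), each such sum has squared norm at most $|S|(1+(|S|-1)\mu)\le2|S|$.

For $(b,a)\in\mathbb R^h\times\mathbb R^m$, define
$$\Phi(b,a)=\begin{cases}\min\Bigl\{\|a\|\|b\|,\ t\max\limits_{c\in C_S\cup\{0\}}\langle b,c\rangle\Bigr\}&\text{if }a=t\mathbf 1_S,\ t>0,\ 1\le|S|\le q,\\[2pt] \|a\|\|b\|&\text{otherwise,}\end{cases}$$
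and
$$\Psi(b,a)=\tfrac12\bigl(\|a\|^2+\|b\|^2\bigr)+\Phi(b,a).$$
Both functions are positively homogeneous of degree two. Since $q$ is constant, they can be evaluated in time $2^{O(m)}$.

**Lemma 3.**

*(A) If the CSP has value $1$, some $m$-dimensional subspace $F_0\subset\mathbb R^{h+m}$ satisfies $\|P_{F_0}w\|^2\le\Psi(w)+\delta$ for all $\|w\|\le1$.*

*(B) If the value is less than $\zeta$, every $m$-dimensional subspace of $\mathbb R^{h+m}$ contains a unit vector with $\Psi\le1/2+\delta$.*

*(C) If the value is less than $1$, every such subspace contains a unit vector with $\Psi\le0.99$.*

*Proof.* **Part (A):** Fix a labeling of value $1$. Choose $c_1,\dots,c_m$ in order, with $c_j$ in the basis of the label of $j$. By averaging over this basis, we can ensure that the projection of $c_j$ onto the span of its predecessors has squared norm at most $m/h$. Gram–Schmidt then gives an $h\times m$ matrix $U$ with orthonormal columns and
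$$\|Ue_j-c_j\|\le\sqrt{2m/h}\le\delta/q.$$
Let $F_0=\{(Ua,a):a\in\mathbb R^m\}$. For $w=(b,a)$ in the unit ball,
$$\|P_{F_0}w\|^2=\tfrac12\|U^\top b+a\|^2\le\tfrac12\|w\|^2+\langle b,Ua\rangle.$$
The last term is at most $\|a\|\|b\|$. If $a=t\mathbf 1_S$ with $t>0$ and $1\le|S|\le q$, it is also at most $t\langle b,\sum_{j\in S}c_j\rangle+\delta$, and this sum lies in $C_S$. In either case it is at most $\Phi(w)+\delta$.

**Part (B):** Suppose that $\Phi>\delta$ on all unit vectors of an $m$-dimensional subspace. Each such vector $(b,a)$ has $\|a\|>\delta$. The subspace is therefore a graph $\{(Aa,a):a\in\mathbb R^m\}$ with $\|A\|\le1/\delta$.

Call a codeword $c$ *heavy for $i$* if $\langle Ae_i,c\rangle>\tau$. If $L\ge1$ codewords are heavy for $i$, summing them and using (1) gives
$$L\tau<\delta^{-1}\sqrt{L+\mu L^2}.$$
Since $\delta^2\tau^2=2\mu$, this implies $L<1/\mu$. Let $\mathcal L_i$ be the set of labels of variable $i$ that have a codeword heavy for $i$. Then $|\mathcal L_i|<1/\mu$.

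At most $m/\mu$ ordered pairs $i\ne j$ have a codeword of $j$ that is heavy for $i$. A uniformly random set $S$ of size $q$ contains such a pair with probability at most $q^2/(\mu(m-1))\le1/2$. Fix a set $S$ that contains none.

By homogeneity, $\Phi(A\mathbf 1_S,\mathbf 1_S)>\delta q$. Hence there are codewords $c_j$, for $j\in S$, with pairwise compatible labels and
$$\sum_{i,j\in S}\langle Ae_i,c_j\rangle>\delta q.$$
The terms that are not heavy contribute at most $q^2\tau=\delta q/2$. The heavy terms thus contribute more than $\delta q/2=2/\delta$, and each is at most $1/\delta$. So there are at least two heavy terms. By the choice of $S$, both have $i=j$. Therefore $S$ contains two variables whose lists include a compatible pair of labels.

This holds for at least half of all sets $S$, so at least a $1/q^2$ fraction of all pairs of variables have this property. Choose labels independently and uniformly from the nonempty lists, and arbitrarily elsewhere. The expected value is at least $\mu^2/q^2=\zeta$, a contradiction.

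**Part (C):** Suppose that $\Phi>0.49$ on all unit vectors of the subspace. Again it is the graph of a matrix $A$. For $|S|\in\{1,2\}$, put $b=A\mathbf 1_S/\sqrt{|S|}$. By homogeneity, there is a $c_S\in C_S$ with
$$\min\Bigl\{\|b\|,\ \bigl\langle b,c_S/\sqrt{|S|}\bigr\rangle\Bigr\}>0.49\,(1+\|b\|^2).$$
The first bound implies $\|b\|^2<2$. The second then gives
$$\bigl\|b-c_S/\sqrt{|S|}\bigr\|^2<0.02\,(1+\|b\|^2)+\mu<0.07.$$
By linearity of $A$,
$$\|c_{\{i\}}+c_{\{j\}}-c_{\{i,j\}}\|<(2+\sqrt2)\sqrt{0.07}<0.91.$$
If $c_{\{i\}}$ were not a summand of $c_{\{i,j\}}$, its inner product with this vector would be at least $1-3\mu>0.91$, which is impossible. The same applies to $c_{\{j\}}$. Thus the labels of $c_{\{1\}},\dots,c_{\{m\}}$ are pairwise compatible, a contradiction. ∎

### 2.4 Construction of the Dataset

Choose a perfect square $d=\Theta(m)$ such that $d\ge(h+m)/\delta$ and $k=\theta d$ is an integer. Split the coordinates as
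$$\mathbb R^d=\mathbb R^{h+m}\oplus G\oplus G',\qquad\dim G=k-h,\qquad\dim G'=d-k-m.$$
Let $Z$ consist of all vectors $z=(w,g,0)$ in the grid $(\delta/\sqrt d)\mathbb Z^d$ that satisfy
$$1-\delta\le\|z\|\le1\qquad\text{and}\qquad\Psi(w)\le p+2\delta.$$
By a volume estimate, the unit ball contains $2^{O(d)}$ grid points, so $Z$ can be listed in time $2^{O(d)}$. It is nonempty, as it contains the coordinate vectors of $G$.

**Lemma 4.**

*(A) If the CSP has value $1$, some $(d-k)$-dimensional subspace $F\perp G$ satisfies $\|P_Fz\|^2\le(p+6\delta)\|z\|^2$ for all $z\in Z$.*

*(B) Suppose that every $m$-dimensional subspace of $\mathbb R^{h+m}$ contains a unit vector with $\Psi\le\psi$. Then for every $(d-k)$-dimensional subspace $F$, some $z\in Z$ satisfies*
$$\|P_Fz\|^2\ge\bigl(\min\{1,p/\psi\}-2\delta\bigr)\|z\|^2.$$

*Proof.* **Part (A):** Take $F=F_0\oplus G'$, with $F_0$ from Lemma 3(A). Then $\|P_Fz\|^2\le p+3\delta$, and $(p+3\delta)/(1-\delta)^2\le p+6\delta$.

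**Part (B):** By counting dimensions, $F\cap(\mathbb R^{h+m}\oplus G)$ contains an $m$-dimensional subspace. Either this subspace meets $G$ nontrivially, or it projects onto an $m$-dimensional subspace of $\mathbb R^{h+m}$. In both cases, $F$ contains a unit vector
$$f=(w\cos\phi,\ g\sin\phi,\ 0),\qquad\|w\|=\|g\|=1,\quad\Psi(w)\le\psi,\quad0\le\phi\le\pi/2.$$
In the first case we take $\phi=\pi/2$ and any suitable $w$.

Define $\phi_0\in[0,\pi/2]$ by $\cos^2\phi_0=\min\{1,p/\psi\}$, and put $\phi'=\max\{\phi,\phi_0\}$. The unit vector $z^\circ=(w\cos\phi',g\sin\phi',0)$ satisfies
$$\Psi(w\cos\phi')\le p,\qquad\langle f,z^\circ\rangle=\cos(\phi'-\phi)\ge\cos\phi_0.$$

Round each coordinate of $z^\circ$ toward zero to obtain a grid point $z$ with $\|z-z^\circ\|\le\delta$. Consider the effect on its first part $(b,a)$. Neither $\|a\|$ nor $\|b\|$ increases. If $a=t\mathbf 1_S$ with $t>0$ and $1\le|S|\le q$, it becomes $t'\mathbf 1_S$ with $0\le t'\le t$, and $t\|c\|\le t\sqrt{2|S|}\le2$ for every $c\in C_S$. Hence $\Psi$ increases by at most $2\delta$, and $z\in Z$.

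Finally, $\|z\|\le1$ and $\|P_Fz\|\ge\langle f,z\rangle\ge\cos\phi_0-\delta$, which gives the claim. ∎

It remains to realize $Z$ among the secants of a dataset. All other secants must be harmless, and the full set of secants must be well conditioned.

**Lemma 5.** *In time $2^{O(d)}$, one can construct a dataset in $\mathbb R^d$ with $n=2^{\Theta(d)}$ secants and integer coordinates of magnitude $O(d^{3/2})$ such that the following hold.*

*(A) Every $z/\|z\|$ with $z\in Z$ is a secant, up to sign.*

*(B) Every other secant $x$ has $\|P_Gx\|^2\ge\theta-O(\delta)$.*

*(C) The matrix $X$ has rank $d$ and $\kappa\le1+O(\delta)$.*

*Proof.* We first build one cluster. Choose a constant integer $R\ge2$ with $R^{k-h}\ge|Z|$. List the points of $G$ with coordinates in $(4/\delta)\{0,\dots,R-1\}$ as $y_1,y_2,\dots$. List all of $Z$ as $z_1,z_2,\dots$, with repetitions so that the two lists have equal length. Let $\mathcal Y$ consist of all points $y_i$ and $y_i+z_i$. Its diameter is $O(\sqrt d)$.

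Next we choose positions for copies of $\mathcal Y$. Let $K$ be a power of two in $[2d/\delta,4d/\delta]$. Select $d$ distinct nonconstant columns of the Sylvester–Hadamard matrix of order $K$, and let $v_1,\dots,v_K\in\{\pm1\}^d$ be the resulting rows. Then
$$\sum_sv_s=0,\qquad\sum_sv_sv_s^\top=KI.\tag2$$
We can also ensure that, for all $s\ne s'$,
$$|\langle v_s,v_{s'}\rangle|\le\delta d,\qquad|\langle P_Gv_s,P_Gv_{s'}\rangle|\le\delta d.\tag3$$
Indeed, for a random selection, each inner product is a sum of at most $d$ signs, sampled without replacement from a population with mean $-1/(K-1)$. By Hoeffding's inequality [14], it violates (3) with probability $e^{-\Omega(d)}$. There are $O(d^2)$ conditions, so a valid selection exists. We find one by trying the $3^K$ ways to mark each column as unused, used in $G$, or used outside $G$.

Choose an integer $\Lambda=O(d)$ with $\Lambda\ge\sqrt d\,\operatorname{diam}(\mathcal Y)/\delta$. The dataset is
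$$\{\Lambda v_s+y:\ s\in[K],\ y\in\mathcal Y\}.$$
Scaling by $\sqrt d/\delta$ gives the claimed integer coordinates and does not change the secants.

**Part (A):** Within each cluster, the points corresponding to $y_i$ and $y_i+z_i$ differ by $z_i$.

**Part (B):** Any other difference within a cluster is a vector of $G$ of length at least $4/\delta$, plus an error of length at most $2$. Its secant is within distance $\delta$ of $G$.

A difference between clusters $s\neq s'$ is proportional to $v+e$, where $v=(v_s-v_{s'})/\sqrt{2d}$ and $\|e\|\le\delta/d$. By (3), we have $|\|v\|^2-1|\le\delta$ and $\|P_Gv\|^2\ge(k-h)/d-\delta\ge\theta-2\delta$. The claim follows.

**Part (C):** By (2), the average of $vv^\top$ over pairs in different clusters is $\frac K{K-1}\cdot\frac Id$. Replacing $v$ by $v+e$ changes this average by at most $3\delta/d$ in operator norm. Normalization then multiplies each positive semidefinite summand by $1\pm O(\delta)$. Pairs within clusters form at most a $1/K\le\delta/d$ fraction of all pairs. Thus every eigenvalue of $X^\top X/n$ is $(1\pm O(\delta))/d$. ∎

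### 2.5 Lower Bound for the Primal Problem

**Theorem 1.** *Fix a rational $\theta\in(0,1)$ and $\eta>0$. Consider datasets with*
$$k=\theta d,\qquad d=\Theta(\log n),\qquad\operatorname{rank}X=d,\qquad\kappa\le1+\eta,$$
*and integer coordinates of magnitude $O(d^{3/2})$. In each of the following cases, there is a $c>0$ such that no $O(n^{c\log n})$ time algorithm distinguishes $p^*\le1-\theta+\eta$ from the stated alternative.*

*(A) Under Gap-ETH, the alternative is $p^*\ge\min\{1,\,2(1-\theta)\}-\eta$.*

*(B) Under ETH, the alternative is $p^*\ge\min\{1,\,1.01(1-\theta)\}-\eta$.*

*Proof.* Choose $\delta$ sufficiently small in terms of $\eta$ and $\theta$. Apply the corresponding part of Lemma 2, and construct the dataset of Lemma 5.

If the CSP has value $1$, take the kernel $F$ from Lemma 4(A). Secants coming from $Z$ have distortion at most $p+6\delta$. Since $F\perp G$, every other secant has
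$$\|P_Fx\|^2\le1-\|P_Gx\|^2\le p+O(\delta).$$
Hence $p^*\le1-\theta+\eta$.

In the negative case of (A), Lemmas 3(B), 4(B) and 5(A) give
$$p^*\ge\min\Bigl\{1,\frac p{1/2+\delta}\Bigr\}-2\delta\ge\min\{1,2p\}-6\delta.$$
In the negative case of (B), using Lemma 3(C) instead gives $p^*\ge\min\{1,p/0.99\}-2\delta$, and $1/0.99>1.01$.

The reduction takes time $2^{O(\sqrt N)}$, and $n=2^{\Theta(\sqrt N)}$. An $O(n^{c\log n})$ time algorithm would therefore solve the original problem in time $2^{O(cN+\sqrt N)}$. For small enough $c$, this contradicts the hypothesis. ∎

Theorem 1 has the following consequences.

- **The corrected spectral guarantee is optimal.** On these datasets, every projection achieves the ratio $(1-(1+\eta)^2\theta)^{-1}$ for small $\eta$, by Lemma 1. For $\theta\le1/2$, no fixed ratio below $(1-\theta)^{-1}$ is achievable in time $n^{o(\log n)}$ under Gap-ETH.
- **The stated guarantee of [20] cannot be restored.** It would give ratio $1+O(1/d)$ on these datasets. Under ETH, no polynomial time algorithm achieves this.
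- **The exponent must be quadratic in $k$.** Since $k=\Theta(\log n)$, both parts exclude time $2^{o(k^2)}n^{o(k)}\mathrm{poly}(n,d)$. The smallest radius of a $k$-flat enclosing the points $\pm x_i$ is $\sqrt{p^*}$. Under Gap-ETH, the same bound therefore holds for approximating this radius within any factor below $\sqrt2$.
- **ETH nearly suffices for the optimal gap.** Dinur's PCP theorem [6] produces gap formulas of size $N\,\mathrm{polylog}\,N$ from formulas of size $N$. Hence (A) holds under ETH for time $n^{\log n/(\log\log n)^C}$, for some constant $C$.

## 3 A Matching Algorithm

We now show that the exponent in Theorem 1 is optimal. For large $k$, we round the semidefinite relaxation used in [11, 22]:
$$\text{minimize }\ \max_i\,(1-x_i^\top Yx_i)\qquad\text{subject to }\ 0\preceq Y\preceq I,\quad\operatorname{Tr}Y=k.\tag{SDP}$$
Its value is at most $p^*$. For small $k$, we repeatedly guess the image of the worst secant. This is a matrix version of the guess-and-correct method of Panigrahy [18]; see also [13].

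Given $\eta\in(0,1)$, put $J=\lceil4/\eta\rceil$ and $k_0=\lceil4J^2\ln(4nJ)\rceil$. In this section, $\delta=1/J$. Let $\mathcal N$ be a $(\delta/2)$-net of the unit ball of $\mathbb R^k$ of size $(C/\delta)^k$, obtained from a grid, where $C$ is an absolute constant. The map $\operatorname{clip}$ replaces each singular value above $1$ by $1$. It is the nearest point map, in Frobenius norm, onto the convex set of contractions.

**Algorithm 1 (Round or Branch).**

If $k\ge J^2k_0$:

1. Find a solution $Y$ of (SDP) with value at most $p^*+\delta$.
2. For $l=1,\dots,J$, let $E_l$ be the span of the eigenvectors of $Y$ with eigenvalues in $[l\delta,(l+1)\delta)$, and let $d_l=\dim E_l$.
3. Choose a uniformly random subspace of $E_l$ of dimension $k_l=\min\{d_l,\lfloor(1-\delta)l\delta d_l\rfloor+k_0\}$.
4. Return a $k$-dimensional subspace containing all the chosen subspaces.

Otherwise:

1. Build a tree of $k\times d$ matrices with root $W=0$ and depth $2kJ^2$.
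2. At a node $W$, let $x$ be a secant minimizing $\|Wx\|$. The children are $\operatorname{clip}\bigl(W+(y-Wx)x^\top\bigr)$ for $y\in\mathcal N$.
3. Select the node maximizing $\min_i\|Wx_i\|$, and return a $k$-dimensional subspace containing its rows.

### 3.1 Approximation Guarantees

We treat the linear algebra as exact. Numerical errors can be absorbed by decreasing $\eta$.

**Theorem 2.** *For any unit vectors $x_1,\dots,x_n\in\mathbb R^d$, Algorithm 1 achieves distortion at most $p^*+\eta$ with probability at least $3/4$. For fixed $\eta$, its running time is*
$$2^{O(\min\{k,\log n\}^2)}\,\mathrm{poly}(n,d).$$

*Proof.* Let $P$ be the projection onto the returned subspace.

**Case of $k\ge J^2k_0$:** The last step is possible because
$$\sum_lk_l\le(1-\delta)\operatorname{Tr}Y+Jk_0\le k.$$
Suppose that $k_l<d_l$. By [4, Lemma 2.2], the random subspace retains less than a $(1-\delta)k_l/d_l$ fraction of the squared norm of a fixed vector of $E_l$ with probability at most $e^{-k_l\delta^2/4}\le1/(4nJ)$. If $k_l=d_l$, it retains everything. In both cases $k_l\ge(1-\delta)l\delta d_l$. With probability at least $3/4$, every $i$ therefore satisfies
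$$\|Px_i\|^2\ge(1-\delta)^2\sum_ll\delta\,\|P_{E_l}x_i\|^2\ge(1-\delta)^2(x_i^\top Yx_i-\delta)\ge x_i^\top Yx_i-3\delta.$$
The distortion is at most $p^*+4\delta\le p^*+\eta$, and the running time is polynomial.

**Case of $k<J^2k_0$:** Let the rows of $W^*$ be an orthonormal basis of an optimal subspace, and put $\rho=\sqrt{1-p^*}$. Suppose that a node $W$ has $\|Wx\|<\rho-\delta$ at its selected secant. Then $\|(W-W^*)x\|>\delta$. Choose $y\in\mathcal N$ within distance $\delta/2$ of $W^*x$. Clipping cannot increase the distance to the contraction $W^*$, so the corresponding child $W'$ satisfies
$$\begin{aligned}\|W'-W^*\|_F^2&\le\|W-W^*\|_F^2-\|(W-W^*)x\|^2+\|y-W^*x\|^2\\&\le\|W-W^*\|_F^2-\tfrac34\delta^2.\end{aligned}$$
The squared distance is $k$ at the root, so this cannot happen $2kJ^2$ times in succession. Some node therefore has $\min_i\|Wx_i\|\ge\rho-\delta$.

The selected node is a contraction, so $\|Px_i\|\ge\|Wx_i\|$ for all $i$. The distortion is at most $p^*+2\delta$. The tree has $(CJ)^{O(k^2J^2)}$ nodes, and in this case $k=O(\log n)$ for fixed $\eta$. ∎

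## 4 Key Insights of our Construction

1. Only $2^{O(d)}$ directions in $\mathbb R^d$ can be distinguished at constant accuracy, but $2^{\Theta(d^2)}$ subspaces of proportional dimension can. The reduction has time to examine every direction, while a subspace has room to store a complete assignment.
2. Most vectors in a kernel reveal little about a labeling. Counting dimensions forces every good kernel to contain vectors whose $a$-part is sparse. Each of these depends on only $q$ labels, so the reduction can check it.
3. The condition number is an average over pairs, whereas distortion is a maximum. Lemma 5 places all the difficult secants inside clusters, where they barely affect the spectrum.
4. The difficulty peaks at $k=\Theta(\log n)$. Below this range the search tree is smaller, and above it the convex relaxation has small additive error.

## 5 Conclusion

We have shown that, under ETH, optimizing the distortion of an orthogonal embedding to a sufficiently small constant additive error takes time $n^{\Theta(\log n)}$. Under Gap-ETH, for well conditioned data and any fixed $k/d\le1/2$, the same time is needed for any constant improvement over the ratio that every projection achieves. For $k/d>1/2$, our lower bound is the factor $2$, while the spectral guarantee is about $d/(d-k)$. We leave open the optimal polynomial time ratio in that range, and the optimal dependence of the running time on the additive error.
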